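\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Weight Shrinking Makes the Last Iterate Minimax Optimal for Stationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can a deterministic learner that stores only its current weight vector predict optimally at a prescribed round when the data form an arbitrary stationary process? We show that it can, by multiplying the weight vector by $t/(t+1)$ after each gradient or proximal step. Against comparators of norm at most $D$, the excess risk at round $t$ is at most $GD/\sqrt t$ for $G$-Lipschitz convex losses and $\beta D^2/(2t)+\sigma D/\sqrt t$ for $\beta$-smooth ones with noise level $\sigma$. These are the exact minimax values, and no mixing is assumed. In contrast, for gradient descent with any horizon-free learning rates, averaged or not, the worst-case risk does not tend to zero. For well-specified problems, which include all i.i.d.\ ones, stronger shrinking gives last-iterate rates without logarithmic factors at all rounds simultaneously. For i.i.d.\ Lipschitz losses on a bounded domain we also obtain exponential tail bounds.
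\end{abstract}

\section{Introduction}
Online gradient descent makes one pass through the data, stores one vector and has small regret on every sequence of convex losses \cite{Zin}. Regret, however, controls a sum over rounds, and says little about the prediction made at a particular round. For i.i.d.\ data the usual remedy is to average the iterates \cite{CCG,Cut}. The extensions of this remedy to dependent data \cite{AD,DAJJ} assume mixing, and their bounds deteriorate as mixing slows down.

If the goal is to predict the next observation of a stationary process, mixing is statistically unnecessary. One may start a fresh copy of a low-regret algorithm at every round and average the current predictions of all copies. By stationarity the excess risk at round $t$ is at most the regret divided by $t$. Averaging over starting times is a classical device in universal prediction \cite{Alg}. It underlies the optimal predictors for Markov and hidden Markov models without a spectral gap \cite{HJW,HJW2} and the bounded-recall learners of \cite{SV}. For general convex losses it costs $t$ weight vectors and $t$ updates at round $t$. Keeping one randomly chosen copy is cheaper, but the guarantee then holds only on average over the learner's own coins, which occasionally erase all it has learned. To our knowledge it has remained open whether a deterministic learner with one weight vector, or any fixed number of them, can achieve the optimal rates for all stationary processes.

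Even for i.i.d.\ data the known guarantees for the last iterate have gaps. The subgradient method with learning rate $1/\sqrt t$ loses a factor $\ln t$ \cite{SZ,HLPR}. This factor can be removed if the horizon is known \cite{JNN}, whereas no horizon-free learning rates are optimal \cite{KS}. Logarithmic factors also appear in the last-iterate bounds for smooth losses \cite{ASSK,GCKP,SK} and for proximal steps \cite{VFA}, and their removal is raised as an open question in \cite{ASSK,GCKP}. When all losses share a minimizer, the best bound we know of for a constant learning rate is $1/t$ up to logarithms, and $O(1/t)$ for quadratic losses \cite{SK}. For general smooth losses in this regime $O(1/t)$ is obtained in \cite{Lev} with a schedule that depends on the horizon.

Our starting point lies in a different area. Panagiotakopoulos and Tsampouka \cite{PT} multiplied the weight vector of the margin perceptron by $(t/(t+1))^n$, both in the update and in the test that triggers it. They observed that this is equivalent to letting the learning rate and the margin threshold grow polynomially, and showed that it lifts the guaranteed fraction of the maximum margin from $1/2$ towards $1$. For $n=1$ the same factor defines Halpern's iteration for a nonexpansive map \cite{Hal}, whose convergence rate is well understood \cite{Lie,Dia,PR}. A stochastic gradient version is studied in \cite{CF}, under a noise model different from ours. Its last-iterate rate again contains logarithmic factors, whose removal is listed there as open.

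We use variable shrinking to settle the question for stationary processes. Stationarity lets us compare runs of different ages that are about to see the same observation. Viewed in this way, the random updates become a single nonexpansive map on a space of random vectors, and shrinking forces the progress made at round $t$ to be at most a fraction $1/t$ of the initial squared distance to the comparator. The regret bound divided by $t$ then holds at round $t$ itself, with the same constants. We prove that these constants are optimal and that some form of shrinking is necessary. A further inequality, which compares steps with different learning rates, gives the horizon-free results.

Section 2 defines the problem and the algorithms. Section 3 proves the upper and lower bounds. Section 4 discusses implementation and two applications, and Sect.~5 concludes.

\section{The Algorithms}
Let $(z_t)_{t\in\mathbb Z}$ be a strictly stationary process with values in a standard Borel space. Examples are i.i.d.\ samples, Markov chains in equilibrium, cyclic passes through a dataset from a uniformly random position, and repeated passes through a dataset shuffled once. We assume neither mixing nor ergodicity. The loss $f(w;z)$ is convex in $w\in\R^d$ and measurable in $z$. We write $f_t=f(\cdot\,;z_t)$ and assume $\E|f_1(0)|<\infty$. None of our bounds depends on $d$.

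At round $t$ the learner predicts with a vector $w_t$ computed from $z_1,\dots,z_{t-1}$. Let $K$ be a closed convex set containing the origin, possibly $\R^d$, and let $\Pi_K$ be the projection onto it. The excess risk relative to a fixed comparator $u\in K$ is
\[
r_t(u)=\E\,[f_t(w_t)-f_t(u)]\enspace.
\]
For i.i.d.\ data this equals $\E F(w_t)-F(u)$, where $F(w)=\E f_1(w)$.

We consider two classes of losses. In the \emph{Lipschitz case} every $f(\cdot\,;z)$ is $G$-Lipschitz. In the \emph{smooth case} every $f(\cdot\,;z)$ has a $\beta$-Lipschitz gradient and $\E\|\nabla f_1(u)\|^2\le\sigma^2<\infty$.

A step from $w$ on a loss $f$ with learning rate $\eta>0$ produces a direction $g$, a number $M$ used only in the analysis, and the point $v=\Pi_K(w-\eta g)$. The \emph{gradient step} is allowed when $f$ is $\beta$-smooth and $\eta\le2/\beta$. It has
\[
g=\nabla f(w),\qquad M=f(w)-\frac\eta2\|g\|^2\enspace.
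\]
The \emph{proximal step}, which we use in the Lipschitz case, is allowed for every $\eta$. With $p=\arg\min_x\{f(x)+\|x-w\|^2/(2\eta)\}$ it has
\[
g=\frac{w-p}{\eta}\in\partial f(p),\qquad M=f(p)+\frac\eta2\|g\|^2\enspace.
\]
Our algorithms start from $w_1=0$ and use one kind of step throughout. If $g_t$ and $M_t$ come from the step from $w_t$ on $f_t$ with learning rate $\eta_t$, the update is
\begin{equation}\label{update}
v_t=\Pi_K(w_t-\eta_tg_t),\qquad w_{t+1}=\left(\frac{t}{t+1}\right)^{n}v_t\enspace.
\end{equation}
By induction all iterates are square integrable, and all expectations below are finite.

The \emph{constant-rate algorithm} has $n=1$ and $\eta_t=\eta$. The \emph{variable-rate algorithm} has $n=2$ and
\begin{equation}\label{rate}
\eta_t=(b^2+\rho^2t)^{-1/2}\enspace,
\end{equation}
where $b,\rho\ge0$ are not both zero. The shrinking factor is that of \cite{PT}, and as there the loss is examined at the shrunk vector. Here, however, $t$ counts all rounds, whereas in \cite{PT} it counts margin errors.

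If the step is an affine map of $w$, as in unconstrained least squares, the iterate of the constant-rate algorithm is exactly the average of the $t$ unshrunk runs started at rounds $1,\dots,t$. For other losses this identity fails. We shall see that the guarantee survives nonetheless.

\section{Theoretical Analysis}
We first state two deterministic lemmas. The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem1}
Consider two allowed steps of the same kind on the same loss $f$, from $w$ with rate $\eta$ and from $w'$ with rate $\eta'$. Let them produce $(g,M,v)$ and $(g',M',v')$. Then
\begin{equation}\label{two}
\|v'-v\|^2-\|w'-w\|^2\le2(\eta-\eta')(M'-M)
\end{equation}
and, for every $u\in K$,
\begin{equation}\label{one}
2\eta\,(M-f(u))\le\|w-u\|^2-\|v-u\|^2\enspace.
\end{equation}
For a gradient step one may add $(\eta/\beta)\|g-\nabla f(u)\|^2$ to the left side of (\ref{one}). If $f$ is $G$-Lipschitz, either step satisfies $\|g\|\le G$ and
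\begin{equation}\label{lip}
M\ge f(w)-\eta G^2/2\enspace.
\end{equation}
\end{lemma}

From now on $n\in\{1,2\}$, $A_t=t^n$ and $a_t=A_t-A_{t-1}$. For $n=1$ the next lemma is a rearrangement of the known potential argument for Halpern's iteration \cite{Lie,Dia,PR}. It matters here that $u$ is arbitrary and need not be a fixed point.

\begin{lemma}\label{lem2}
Let $W_t,X_t$ be elements of a real Hilbert space with $W_1=0$ and $A_{t+1}W_{t+1}=A_tX_t$. Put $N_s=\|X_{s+1}-X_s\|^2-\|W_{s+1}-W_s\|^2$. Then, for every $u$ and every $t\ge1$,
\begin{multline*}
\|A_t(W_t-X_t)+a_tu\|^2+a_tA_t\left(\|W_t-u\|^2-\|X_t-u\|^2\right)\\
\le a_t^2\|u\|^2+\sum_{s=1}^{t-1}A_sA_{s+1}N_s\enspace.
\end{multline*}
\end{lemma}

Stationarity links the two lemmas. Fix $u\in K$ and define
\begin{gather*}
\Delta_t=\E\left[\|w_t-u\|^2-\|v_t-u\|^2\right],\qquad m_t=\E\,[M_t-f_t(u)]\enspace,\\
\kappa_0=0,\qquad\kappa_s=A_sA_{s+1}(\eta_s-\eta_{s+1})\quad(s\ge1)\enspace.
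\end{gather*}
For a random vector $Y$ we write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

\begin{proposition}\label{prop}
There are jointly defined random vectors $W_t$ and $X_t$, distributed as $w_t$ and $v_t$ respectively, such that $\Theta_t=\|A_t(W_t-X_t)+a_tu\|_{L^2}$ satisfies
\begin{equation}\label{master}
\Theta_t^2+a_tA_t\Delta_t\le a_t^2\|u\|^2+2\sum_{s=1}^{t-1}\kappa_s(m_{s+1}-m_s)\enspace.
\end{equation}
\end{proposition}

\begin{proof}
We work in the Hilbert space of square integrable $\R^d$-valued functions of the sequence $(z_i)_{i\in\mathbb Z}$. Let $S$ be the operator that replaces every argument $z_i$ by $z_{i-1}$. It is linear and, by stationarity, preserves distributions. In particular it is an isometry.

As in the backward iteration of random maps \cite{DF}, we let all runs end at the same time. Write $w_t=\phi_t(z_1,\dots,z_{t-1})$ and put
\[
W_t=\phi_t(z_{1-t},\dots,z_{-1})\enspace.
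\]
Let $V_t$ be the point produced by the step from $W_t$ on $f_0$ with rate $\eta_t$, and let $X_t=SV_t$. The triple $(W_t,V_t,z_0)$ has the law of $(w_t,v_t,z_t)$. Hence $X_t$ has the law of $v_t$, and
\[
\Delta_t=\|W_t-u\|_{L^2}^2-\|X_t-u\|_{L^2}^2\enspace.
\]
By (\ref{update}) we have $(A_t/A_{t+1})V_t=\phi_{t+1}(z_{1-t},\dots,z_0)$. Applying $S$ gives $A_tX_t=A_{t+1}W_{t+1}$, so Lemma~\ref{lem2} applies.

The points $V_s$ and $V_{s+1}$ result from steps on the same loss $f_0$. Taking expectations in (\ref{two}) and using that $S$ is an isometry, we get
\[
N_s=\|V_{s+1}-V_s\|_{L^2}^2-\|W_{s+1}-W_s\|_{L^2}^2\le2(\eta_s-\eta_{s+1})(m_{s+1}-m_s)\enspace.
\]
Substitution into Lemma~\ref{lem2} yields (\ref{master}). \qed
\end{proof}

We can now analyze the constant-rate algorithm.

\begin{theorem}\label{thm1}
For every stationary process, every $u\in K$ and every $t\ge1$, the constant-rate algorithm satisfies
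\begin{equation}\label{drop}
\Delta_t\le\|u\|^2/t\enspace.
\end{equation}
Let $\|u\|\le D$. In the Lipschitz case
\begin{equation}\label{boundL}
r_t(u)\le\frac{D^2}{2\eta t}+\frac{\eta G^2}{2}\enspace,
\end{equation}
and the right side equals $GD/\sqrt t$ for $\eta=D/(G\sqrt t)$. In the smooth case, gradient steps with $\eta=(\beta+\sigma\sqrt t/D)^{-1}$ give
\begin{equation}\label{boundS}
r_t(u)\le\frac{\beta D^2}{2t}+\frac{\sigma D}{\sqrt t}\enspace.
\end{equation}
In particular, if $\sigma=0$, the single choice $\eta=1/\beta$ gives $r_t(u)\le\beta\|u\|^2/(2t)$ for all $t$.
\end{theorem}

\begin{proof}
Here $a_t=1$, $A_t=t$ and $\kappa_s=0$, so (\ref{master}) gives (\ref{drop}). In the Lipschitz case (\ref{one}) and (\ref{lip}) imply $2\eta\,(r_t(u)-\eta G^2/2)\le\Delta_t$, and (\ref{boundL}) follows.

In the smooth case let $\sigma>0$ and $\lambda=\sigma\sqrt t/D$. The Cauchy--Schwarz inequality gives
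\[
\eta\|g_t\|^2=\frac{\|g_t\|^2}{\beta+\lambda}\le\frac{\|g_t-\nabla f_t(u)\|^2}{\beta}+\frac{\|\nabla f_t(u)\|^2}{\lambda}\enspace.
\]
Combining this with the strengthened form of (\ref{one}) we obtain
\[
r_t(u)\le\frac{\Delta_t}{2\eta}+\frac{\sigma^2}{2\lambda}\le\frac{(\beta+\lambda)D^2}{2t}+\frac{\sigma^2}{2\lambda}\enspace,
\]
which is (\ref{boundS}). If $\sigma=0$, then $\nabla f_t(u)=0$ almost surely and $\eta=1/\beta$. The two terms in $\|g_t\|^2$ in the strengthened form of (\ref{one}) cancel, leaving $r_t(u)\le\beta\Delta_t/2$. \qed
\end{proof}

The next theorem shows that no learner does better, and that gradient methods need shrinking to achieve any uniform rate.

\begin{theorem}\label{thm2}
(a) Fix $t\ge1$, positive $D,G,\beta$, and $\sigma\ge0$, and let $K=\R^t$. For each of the two classes there is a loss with the following property. For every learner, even a randomized one with unlimited memory, there are a stationary process and a comparator with $\|u\|=D$, satisfying the assumptions of the class, such that
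\[
r_t(u)\ge\frac{GD}{\sqrt t}\quad\text{(Lipschitz case)},\qquad
r_t(u)\ge\frac{\beta D^2}{2t}+\frac{\sigma D}{\sqrt t}\quad\text{(smooth case)}.
\]

(b) Consider a method that computes one gradient $g_s=\nabla f_s(q_s)$ per round, at a point $q_s$ in the linear span of $g_1,\dots,g_{s-1}$, and predicts with $w_t=-\sum_{s<t}h_{t,s}g_s$ for fixed coefficients $h_{t,s}$. For every $t\ge2$ there is a stationary process of $1$-smooth least squares losses, all vanishing at a unit vector $u$, for which
\[
r_t(u)\ge h_{t,1}^2/8\enspace.
\]
\end{theorem}

\begin{proof}
(a) Index the coordinates by $\mathbb Z_t$. For a sign vector $\epsilon\in\{\pm1\}^t$ let $u=D\epsilon/\sqrt t$ and $z_s=(j_s,\epsilon_{j_s})$, where $j_s=J+s$ and $J$ is uniform on $\mathbb Z_t$. This process is stationary for each $\epsilon$. With $w(j)$ denoting the $j$-th coordinate of $w$, take
\[
f(w;(j,\xi))=G\left|w(j)-\frac{\xi D}{\sqrt t}\right|\quad\text{or}\quad f(w;(j,\xi))=\frac\beta2\,(w(j)-\xi y)^2\enspace,
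\]
where $y=D/\sqrt t+\sigma/\beta$. The first loss vanishes at $u$. The second has value $\sigma^2/(2\beta)$ and gradient norm $\sigma$ there.

Now draw $\epsilon$ uniformly at random. Since $j_t\notin\{j_1,\dots,j_{t-1}\}$, the sign $\epsilon_{j_t}$ is uniform given $J$ and $w_t$. The learner's expected loss is therefore at least $GD/\sqrt t$ in the first case and at least $\beta y^2/2$ in the second. After subtracting the loss of $u$, the claimed bounds hold on average over $\epsilon$, and hence for some $\epsilon$.

(b) Let $u$ and $e_j$, $j\in\mathbb Z_{2t}$, be orthonormal. Put $x_j=(u+e_j)/\sqrt2$ and
\[
f(w;j)=\frac12\left((w-u)\cdot x_j\right)^2+\frac12\,(w\cdot e_{j-t+1})^2\enspace.
\]
The vectors $x_j$ and $e_{j-t+1}$ are orthonormal, so this loss is $1$-smooth, and it vanishes at $u$. Let $z_s=J+s$ with $J$ uniform on $\mathbb Z_{2t}$. Condition on $J$ and relabel the vectors so that $J=0$.

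For $1\le s<t$ the vector $e_{s-t+1}$ is orthogonal to $x_1,\dots,x_{t-1}$. By induction, $g_s$ is therefore a multiple of $x_s$ for every $s<t$. Among these gradients only $g_1=-x_1/\sqrt2$ has a component along $e_1$. Thus $w_t\cdot e_1=h_{t,1}/2$, and the second term of $f(w_t;t)$ equals $h_{t,1}^2/8$. \qed
\end{proof}

\begin{remark}
Gradient descent with horizon-free learning rates has $h_{t,1}=\eta_1$ for all $t\ge2$, and the uniform average of its iterates has $h_{t,1}=\eta_1(t-1)/t$. Heavy-ball momentum with nonnegative coefficients has $h_{t,1}\ge\eta_1$. For all these methods the worst-case risk stays bounded away from zero. Discarding a fixed number of initial observations does not help, since the theorem applies to the remaining stream. A vanishing worst-case risk requires $h_{t,1}\to0$. The constant-rate algorithm has $h_{t,1}=\eta/t$.
\end{remark}

\begin{remark}\label{twocopies}
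Except when $\sigma=0$ in the smooth case, the learning rate that attains the exact minimax value depends on the target round. Two weight vectors suffice to come within a factor $2$ at all rounds. Predict with $0$ at round $1$. For $k\ge0$ start a copy at round $2^k$, tune it for age $T=2^{k+1}$, and use it during the rounds $T\le t<2T$. At most two copies are alive at any time, and the one in use has age greater than $t/2$. By (\ref{boundL}) its risk is at most $GD(\sqrt T/t+1/(2\sqrt T))\le2GD/\sqrt t$. The same computation in the proof of (\ref{boundS}) gives $\beta D^2/t+2\sigma D/\sqrt t$.
\end{remark}

\begin{remark}
The risk $F(w_t)$ on an independent sample cannot be controlled by stationarity alone, since the process might repeat a single observation forever. Under mixing it follows from Theorem~\ref{thm1}. Take the Lipschitz case with $K$ of diameter at most $D$. For $1\le\tau\le t$ let $\mu$ be the total variation distance between the law of $((z_s)_{s<0},z_\tau)$ and the product of its two marginals. Then $\E F(w_t)-F(u)$ differs from $\E[f_{t+\tau}(w_t)-f_{t+\tau}(u)]$ by at most $2GD\mu$. Also $\|w_{t+\tau}-w_t\|\le\tau(\eta G+D/t)$. Applying (\ref{boundL}) at round $t+\tau$ gives
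\[
\E F(w_t)-F(u)\le\frac{D^2}{2\eta t}+\left(\tau+\frac12\right)\eta G^2+\frac{\tau GD}{t}+2GD\mu\enspace.
\]
For $\eta=D/(G\sqrt{\tau t})$ this is $O(GD(\sqrt{\tau/t}+\mu))$. The last iterate thus attains the order known for averaged iterates \cite{DAJJ}.
\end{remark}

We turn to the variable-rate algorithm, which needs neither the horizon nor a second vector. Call $u\in K$ \emph{conditionally optimal} if
\begin{equation}\label{cond}
\E\,[f_0(W)-f_0(u)]\ge0
\end{equation}
for every square integrable $K$-valued function $W$ of the past $(z_s)_{s<0}$. This is what we mean by a well-specified problem. For i.i.d.\ data every minimizer of $F$ over $K$ is conditionally optimal. So is the true parameter in least squares regression with dependent covariates, if the noise has mean zero given the past and the current covariate.

The summation in (\ref{master}) will produce the following weights.

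\begin{lemma}\label{lem3}
Let $n=2$, let the learning rates be given by (\ref{rate}), and fix $t\ge1$. Put $\Lambda=a_tA_t\eta_t$, $p_s=(\kappa_s-\kappa_{s-1})/\Lambda$ for $1\le s<t$, and $p_t=1-\kappa_{t-1}/\Lambda$. Then all $p_s$ are nonnegative, $p_t\ge3/4$ and
\[
\sum_{s=1}^tp_s\eta_s\le\frac98\,\eta_t\enspace.
\]
\end{lemma}

\begin{theorem}\label{thm3}
Let the process be stationary and let $u$ be conditionally optimal with $\|u\|\le D$. In the Lipschitz case the variable-rate algorithm satisfies, for all $t\ge1$,
\begin{equation}\label{anyL}
r_t(u)\le\frac{4D^2}{3t\eta_t}+\frac34\,\eta_tG^2\enspace.
\end{equation}
The right side equals $2GD/\sqrt t$ for $b=0$ and $\rho=3G/(4D)$. In the smooth case, with gradient steps and $b\ge4\beta$, it satisfies
\begin{equation}\label{anyS}
r_t(u)\le\frac{8D^2}{3t\eta_t}+3\eta_t\sigma^2\enspace.
\end{equation}
The right side is at most $11\beta D^2/t+6\sigma D/\sqrt t$ for $b=4\beta$ and $\rho=\sigma/D$.
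\end{theorem}

\begin{proof}
By (\ref{one}) we have $\Delta_t\ge2\eta_tm_t$. Summation by parts gives
\[
\sum_{s=1}^{t-1}\kappa_s(m_{s+1}-m_s)=\kappa_{t-1}m_t-\sum_{s=1}^{t-1}(\kappa_s-\kappa_{s-1})m_s\enspace.
\]
Hence (\ref{master}) implies
\begin{equation}\label{weighted}
\Theta_t^2+2\Lambda\sum_{s=1}^tp_sm_s\le a_t^2D^2\enspace.
\end{equation}
Since $a_t^2/(2\Lambda)=(2t-1)/(2t^2\eta_t)$, it follows that
\begin{equation}\label{average}
\sum_{s=1}^tp_sm_s\le\frac{D^2}{t\eta_t}\enspace.
\end{equation}
Moreover, $r_s(u)\ge0$ for every $s$, by (\ref{cond}) applied to $W_s$.

In the Lipschitz case (\ref{lip}) gives $m_s\ge r_s(u)-\eta_sG^2/2$. We insert this into (\ref{average}), discard the nonnegative terms $p_sr_s(u)$ with $s<t$, and use Lemma~\ref{lem3}. The result is
\[
\frac34\,r_t(u)\le\frac{D^2}{t\eta_t}+\frac9{16}\,\eta_tG^2\enspace,
\]
which is (\ref{anyL}).

In the smooth case apply (\ref{cond}) to $u+\theta(W_s-u)$ with $0<\theta\le1$. By smoothness,
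\[
0\le\theta\,\E\,[\nabla f_s(u)\cdot(w_s-u)]+\frac{\beta\theta^2}{2}\,\E\|w_s-u\|^2\enspace.
\]
Dividing by $\theta$ and letting $\theta\to0$ shows that $\E[\nabla f_s(u)\cdot(w_s-u)]\ge0$. The standard inequality (\ref{interp}) for smooth convex functions then gives $\E\|g_s-\nabla f_s(u)\|^2\le2\beta r_s(u)$. Consequently $\E\|g_s\|^2\le4\beta r_s(u)+2\sigma^2$. As $\eta_s\le1/(4\beta)$,
\[
m_s=r_s(u)-\frac{\eta_s}{2}\,\E\|g_s\|^2\ge\frac12\,r_s(u)-\eta_s\sigma^2\enspace.
\]
Arguing as before we get $\frac38r_t(u)\le D^2/(t\eta_t)+\frac98\eta_t\sigma^2$, which is (\ref{anyS}). The last claim follows from $1/\eta_t\le4\beta+\sigma\sqrt t/D$ and $\eta_t\sigma^2\le\sigma D/\sqrt t$. \qed
\end{proof}

\begin{remark}
For i.i.d.\ data Theorem~\ref{thm3} gives the last iterate the rates of the averaged iterate, without the logarithmic factors of \cite{ASSK,GCKP,SK,VFA} and without the horizon used in \cite{JNN,Lev}. Drawing the indices $j_s$ independently in the proof of Theorem~\ref{thm2}(a) leaves $j_t$ unseen with probability at least $1/e$. Thus, even for i.i.d.\ data, no learner can improve on $GD/(e\sqrt t)$ in the Lipschitz case, or on $\beta D^2/(2et)$ in the smooth case with $\sigma=0$.
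\end{remark}

So far we have discarded the term $\Theta_t$. It says that one step barely changes the distribution of the iterate, and this leads to a tail bound.

\begin{theorem}\label{thm4}
Consider the Lipschitz case with i.i.d.\ data and $K$ of diameter at most $D$. Run the variable-rate algorithm with $\eta_t=\eta/\sqrt t$ and either kind of allowed step. Then, for all integers $t\ge1$ and $k\ge0$,
\[
\Pr\left[F(w_t)-\min_KF>\frac{32k}{\sqrt t}\left(\frac{D^2}{\eta}+\eta G^2\right)\right]\le2^{1-k/2}\enspace.
\]
\end{theorem}

\begin{proof}
Let $u$ minimize $F$ over $K$, so that $\|u\|\le D$. Put
\[
B=D^2+\eta^2G^2,\qquad\varepsilon_s=\frac{32B}{\eta\sqrt s},\qquad x_s=\frac{F(w_s)-F(u)}{\varepsilon_s}\enspace.
\]
Let $d_{k,s}(\cdot)$ be the distance to the set $K_{k,s}=\{w\in K:F(w)-F(u)\le k\varepsilon_s\}$. We first show, by an exponential drift argument in the spirit of \cite{Haj}, that $\E d_{k,t}^2(w_t)$ decays geometrically in $k$. We then use $\Theta_t$ to pass from distances to function values.

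The effect of the step is bounded by
\begin{equation}\label{drift}
\E\,[d_{k,s}^2(v_s)\mid w_s]\le d_{k,s}^2(w_s)-\frac{64B}{s}(x_s-k)_++\frac Bs\,\one[x_s>k-1]\enspace.
\end{equation}
Indeed, $\|v_s-w_s\|\le\eta_sG$ gives $F(v_s)\le F(w_s)+\varepsilon_s$, so both sides vanish if $x_s\le k-1$. Otherwise let $y$ be the projection of $w_s$ onto $K_{k,s}$. By (\ref{one}), (\ref{lip}) and the independence of $z_s$ and $w_s$,
\[
\E\,[\|v_s-y\|^2\mid w_s]\le d_{k,s}^2(w_s)-2\eta_s(F(w_s)-F(y))+\eta_s^2G^2\enspace.
\]
Here $F(w_s)-F(y)\ge\varepsilon_s(x_s-k)_+$, and (\ref{drift}) follows.

The effect of shrinking and of lowering the levels is bounded by
\begin{equation}\label{shrink}
d_{k,s+1}^2(w_{s+1})\le d_{k,s}^2(v_s)+\frac{6B}{s+1}\,\one[x_{s+1}>k]\enspace.
\end{equation}
To see this, note that $\|w_{s+1}-v_s\|\le2D/(s+1)$. By convexity the map $y\mapsto u+\sqrt{s/(s+1)}\,(y-u)$ sends $K_{k,s}$ into $K_{k,s+1}$, and it moves points of $K$ by at most $D/(s+1)$. Hence $d_{k,s+1}(w_{s+1})\le d_{k,s}(v_s)+3D/(s+1)$. Both distances are at most $D$, and the first vanishes unless $x_{s+1}>k$. This proves (\ref{shrink}).

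Now set $P_0^+=0$ and, for $s\ge1$,
\[
P_s=\sum_{k\ge0}2^k\,\E d_{k,s}^2(w_s),\qquad P_s^+=\sum_{k\ge0}2^k\,\E d_{k,s}^2(v_s),\qquad Z_s=\E\,2^{\lceil x_s\rceil}\enspace.
\]
These are finite because $F$ is bounded on $K$. For $x\ge0$ and $j=\lceil x\rceil$ we have
\begin{gather*}
\sum_{k\ge0}2^k\one[x>k]\le2^j,\qquad\sum_{k\ge0}2^k\one[x>k-1]\le2^{j+1}\enspace,\\
\sum_{k\ge0}2^k(x-k)_+\ge2^{j-2}-\frac12\enspace.
\end{gather*}
The last inequality is trivial for $j\le1$ and follows from the term $k=j-2$ otherwise. Since $d_{k,s}^2(w_s)\le B\,\one[x_s>k]$, we have $P_s\le BZ_s$. Summing (\ref{shrink}) and (\ref{drift}) with weights $2^k$ gives
\begin{equation}\label{rec1}
P_s\le P_{s-1}^++\frac{6B}{s}Z_s,\qquad P_s^+\le P_s+\frac Bs(32-14Z_s)\enspace,
\end{equation}
where for $s=1$ the first inequality follows from $P_1\le BZ_1$. Together they imply
\begin{equation}\label{rec2}
0\le P_s^+\le P_{s-1}^++\frac Bs(32-8Z_s)\enspace.
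\end{equation}
If $Z_s\ge4$, then $P_s^+\le P_{s-1}^+$. If $Z_s<4$, then $P_s^+\le BZ_s+32B\le36B$. By induction $P_s^+\le36B$ for all $s$. Now (\ref{rec2}) gives $Z_t/t\le17/2$, and (\ref{rec1}) gives $P_t\le87B$. In particular
\begin{equation}\label{geom}
\E d_{k,t}^2(w_t)\le100B\,2^{-k}\enspace.
\end{equation}

Next we use $m_s\ge-\eta_sG^2/2$ in (\ref{weighted}). By Lemma~\ref{lem3}, $a_t\le2t$ and $\Lambda\eta_t\le2t^2\eta^2$,
\[
\Theta_t^2\le a_t^2D^2+\frac98\,\Lambda\eta_tG^2\le4t^2B\enspace.
\]
Therefore $\|W_t-X_t\|_{L^2}\le(\Theta_t+a_tD)/t^2\le4\sqrt B/t$. The function $d_{k,t}$ is $1$-Lipschitz, so
\[
d_{k,t}^2(W_t)-d_{k,t}^2(X_t)\le2\,d_{k,t}(W_t)\,\|W_t-X_t\|\enspace.
\]
Taking expectations and using the Cauchy--Schwarz inequality with (\ref{geom}), we find
\[
\E d_{k,t}^2(w_t)-\E d_{k,t}^2(v_t)\le\frac{80B}{t}\,2^{-k/2}\enspace.
\]
Let $\pi_k=\Pr[x_t>k]$. Since $\E(x_t-k)_+\ge\pi_{k+1}$, comparison with (\ref{drift}) yields
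\[
64\,\pi_{k+1}\le\pi_{k-1}+80\cdot2^{-k/2}\enspace.
\]
The claim $\pi_k\le2^{1-k/2}$ is trivial for $k\le2$. It follows for larger $k$ by induction, because $4+80\sqrt2\le128$. \qed
\end{proof}

\begin{remark}
With proximal steps and $\eta=D/G$, at any given round the excess risk is $O(GD\ln(2/\delta)/\sqrt t)$ with probability $1-\delta$. The corresponding bound for the subgradient method has an additional factor $\ln t$ \cite{HLPR}. There is no conflict with the lower bounds of \cite{HLPR,KS}. They concern explicit steps on nonsmooth losses, for which (\ref{two}) fails.
\end{remark}

\section{Implementation and Applications}
For $K=\R^d$ the change of variables of \cite{PT} removes the cost of shrinking. The vector $\tilde w_t=t^nw_t$ obeys
\[
\tilde w_{t+1}=\tilde w_t-t^n\eta_tg_t\enspace,
\]
so a round touches only the coordinates on which $g_t$ is nonzero. For a loss that depends on $w$ through one inner product, the proximal step is a one-dimensional problem. For the hinge loss it is the passive-aggressive update of \cite{PA}.

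Our first application is linear classification. Let $y_t$ be a stationary sequence of patterns, already multiplied by their labels, with $\|y_t\|\le R$. Suppose that a fixed unit vector has margin at least $\gamma>0$ on all of them. The loss $(1-w\cdot y)_+^2/(2R^2)$ is $1$-smooth, and $\sigma=0$ for a comparator of norm $1/\gamma$. The constant-rate algorithm with $\eta=1$ reads
\[
\tilde w_{t+1}=\tilde w_t+R^{-2}\,(t-\tilde w_t\cdot y_t)_+\,y_t\enspace.
\]
This is a perceptron-like rule whose margin threshold is the round number. Theorem~\ref{thm1} gives, for every $t$,
\[
\Pr[\tilde w_t\cdot y_t\le0]\le\E\,(1-w_t\cdot y_t)_+^2\le\frac{R^2}{\gamma^2t}\enspace.
\]
The probability of a mistake at each individual round is thus at most Novikoff's mistake bound \cite{Nov} divided by $t$. The algorithm does not need to know $\gamma$.

Our second application is continual learning with jointly realizable tasks \cite{Evr22,Evr23}. Task $t$ is a closed convex set $C_t$ of solutions, all tasks contain a fixed vector $u$, and training to convergence projects onto $C_t$. This projection is the gradient step with $\eta=1$ on the $1$-smooth loss $\frac12\dist^2(\cdot,C_t)$. If the weights are shrunk between tasks, so that $w_{t+1}=\frac{t}{t+1}\Pi_{C_t}(w_t)$, then every stationary task order satisfies
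\begin{equation}\label{next}
\E\dist^2(w_t,C_t)\le\|u\|^2/t\enspace.
\end{equation}
For i.i.d.\ regression tasks with loss $\frac12\|Xw-y\|^2$ and $\|X\|\le R$, the expected loss after $k$ tasks is therefore at most $R^2\|u\|^2/(2(k+1))$. The bound of \cite{Lev} is $20R^2\|u\|^2/(k+1)$ and requires $k$ in advance.

If $C_1,\dots,C_t$ are also exchangeable, each earlier task is remembered at the same rate. We use a stability argument as in \cite{HRS}. Fix $s<t$ and let $w_t'$ be the iterate obtained when $C_s$ is replaced by $C_t$. By exchangeability $(w_t,C_s)$ has the law of $(w_t',C_t)$. Projections are nonexpansive and the shrinking factors from round $s$ to round $t-1$ multiply to $s/t$, so
\[
\|w_t'-w_t\|\le\frac st\left(\dist(w_s,C_s)+\dist(w_s,C_t)\right)\enspace.
\]
The two distances have the same law, and by (\ref{next}) their $L^2$ norm is at most $\|u\|/\sqrt s$. The triangle inequality in $L^2$ now gives
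\[
\E\dist^2(w_t,C_s)\le\left(\frac1{\sqrt t}+\frac{2\sqrt s}{t}\right)^2\|u\|^2\le\frac{9\|u\|^2}{t}\qquad\text{for every }s<t\enspace.
\]

\section{Conclusions}
With the shrinking factor $t/(t+1)$, a deterministic one-pass learner holding a single weight vector attains the exact minimax prediction risk over all stationary processes, for both Lipschitz and smooth convex losses. Gradient methods that never discount their first update have no vanishing worst-case rate on this class. With the squared factor, a single vector gives horizon-free rates without logarithms whenever the problem is well specified.

Three questions are not settled here. For nonsmooth losses we use a proximal step, and we do not know whether one subgradient per round suffices. For misspecified noisy dependent data our horizon-free guarantee uses the two vectors of Remark~\ref{twocopies}. Finally, our results do not decide whether the logarithmic factors are necessary for unshrunk gradient descent on smooth i.i.d.\ problems.

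\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Lemma 1}
\begin{proof}
The projection $\Pi_K$ is nonexpansive and fixes $u$, so it suffices to treat $v=w-\eta g$ and $v'=w'-\eta'g'$. We use the identity
\begin{equation}\label{ident}
\|\alpha'x'-\alpha x\|^2=\alpha\alpha'\|x'-x\|^2+(\alpha'-\alpha)\left(\alpha'\|x'\|^2-\alpha\|x\|^2\right)\enspace,
\end{equation}
which is checked by expanding both sides. We also use the fact \cite[Theorem 2.1.5]{Nes} that a $\beta$-smooth convex function satisfies, for all $x$ and $y$,
\begin{equation}\label{interp}
f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\frac1{2\beta}\|\nabla f(y)-\nabla f(x)\|^2\enspace.
\end{equation}
Put $q=\|g'-g\|^2$.

For gradient steps the left side of (\ref{two}) equals
\[
-2\eta'g'\cdot(w'-w)+2\eta\,g\cdot(w'-w)+\|\eta'g'-\eta g\|^2\enspace.
\]
Applying (\ref{interp}) in both directions bounds the sum of the first two terms by $2(\eta-\eta')(f(w')-f(w))-(\eta+\eta')q/\beta$. With (\ref{ident}) the whole expression is at most
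\[
2(\eta-\eta')(M'-M)+\left(\eta\eta'-\frac{\eta+\eta'}{\beta}\right)q\enspace.
\]
The coefficient of $q$ is nonpositive because $1/\eta+1/\eta'\ge\beta$.

For proximal steps $v=p$ and $w=p+\eta g$, so the left side of (\ref{two}) equals
\[
-2\eta'g'\cdot(p'-p)+2\eta\,g\cdot(p'-p)-\|\eta'g'-\eta g\|^2\enspace.
\]
By convexity the sum of the first two terms is at most $2(\eta-\eta')(f(p')-f(p))$. With (\ref{ident}) the whole expression is at most $2(\eta-\eta')(M'-M)-\eta\eta'q$. This proves (\ref{two}).

The right side of (\ref{one}) equals $2\eta\,g\cdot(w-u)-\eta^2\|g\|^2$. For a gradient step, (\ref{interp}) with $x=w$ and $y=u$ gives the strengthened form of (\ref{one}). For a proximal step the same quantity equals $2\eta\,g\cdot(p-u)+\eta^2\|g\|^2$, and $g\cdot(p-u)\ge f(p)-f(u)$ gives (\ref{one}).

Finally, let $f$ be $G$-Lipschitz. Then $\|g\|\le G$ because $g$ is a subgradient, and (\ref{lip}) is immediate for a gradient step. For a proximal step, $M\ge f(w)-\eta G\|g\|+\eta\|g\|^2/2\ge f(w)-\eta G^2/2$. \qed
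\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
Put $R_s=W_s-X_s$, $Q_s=\|W_s\|^2-\|X_s\|^2$ and $L_s=A_s^2\|R_s\|^2+a_sA_sQ_s$. The terms linear in $u$ on the left side of the claim cancel, and that side equals $L_t+a_t^2\|u\|^2$. We must show that $L_t\le\sum_{s<t}A_sA_{s+1}N_s$.

The recursion gives
\[
A_{s+1}X_{s+1}-A_sX_s=-A_{s+1}R_{s+1},\qquad A_{s+1}W_{s+1}-A_sW_s=-A_sR_s\enspace.
\]
Applying (\ref{ident}) to both left sides and subtracting, we obtain
\[
A_{s+1}^2\|R_{s+1}\|^2-A_s^2\|R_s\|^2=A_sA_{s+1}N_s-a_{s+1}(A_{s+1}Q_{s+1}-A_sQ_s)\enspace.
\]
Equivalently,
\[
L_{s+1}-L_s=A_sA_{s+1}N_s+(a_{s+1}-a_s)A_sQ_s\enspace.
\]
Also $L_1=0$, since $W_1=0$ and $a_1=A_1=1$. For $n=1$ the last term of the display vanishes, and summation proves the claim. For $n=2$ that term equals $2A_sQ_s$, and
\[
A_sQ_s=A_s\|W_s\|^2-\frac{A_{s+1}^2}{A_s}\|W_{s+1}\|^2\le A_s\|W_s\|^2-A_{s+1}\|W_{s+1}\|^2\enspace.
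\]
Hence $\sum_{s<t}A_sQ_s\le-A_t\|W_t\|^2\le0$, and summation again proves the claim. \qed
\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
From $\eta_{s+1}^{-2}-\eta_s^{-2}=\rho^2$ we get, for $s\ge1$,
\[
\kappa_s=\rho^2\,\frac{(s\eta_s)^2\,((s+1)\eta_{s+1})^2}{\eta_s+\eta_{s+1}}\enspace.
\]
The sequence $s\eta_s$ is increasing and $\eta_s$ is nonincreasing. Hence $\kappa_s$ is nonnegative and nondecreasing, and $p_s\ge0$ for $s<t$. Since $\rho^2s\eta_s^2\le1$ and $\eta_s+\eta_{s+1}\ge2\eta_{s+1}$, we also have
\[
\kappa_s\le\frac12\,s(s+1)^2\eta_{s+1}\enspace,
\]
and this holds for $s=0$ as well. With $\Lambda=(2t-1)t^2\eta_t$ it follows that $\kappa_{t-1}\le\Lambda/4$, which means $p_t\ge3/4$.

Summation by parts gives
\[
\Lambda\sum_{s=1}^tp_s\eta_s=\Lambda\eta_t+\sum_{s=1}^{t-1}\kappa_s(\eta_s-\eta_{s+1})\enspace.
\]
Each term of the last sum equals $\kappa_s^2/(s(s+1))^2$, which is at most $(s+1)^2\eta_{s+1}^2/4\le t^2\eta_t^2/4$. The sum is therefore at most $(t-1)t^2\eta_t^2/4\le\Lambda\eta_t/8$. \qed
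\end{proof}

\end{document}
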